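\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\bx}{{\bf x}}\newcommand{\by}{{\bf y}}\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}\newcommand{\ba}{{\bf a}}\newcommand{\bb}{{\bf b}}
\newcommand{\bg}{{\bf g}}\newcommand{\bn}{{\bf n}}\newcommand{\bs}{{\bf s}}
\newcommand{\bw}{{\bf w}}\newcommand{\br}{{\bf r}}
\newcommand{\mA}{{\bf A}}\newcommand{\mB}{{\bf B}}\newcommand{\mC}{{\bf C}}
\newcommand{\mE}{{\bf E}}\newcommand{\mF}{{\bf F}}\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}\newcommand{\mK}{{\bf K}}\newcommand{\mM}{{\bf M}}
\newcommand{\mN}{{\bf N}}\newcommand{\mP}{{\bf P}}\newcommand{\mQ}{{\bf Q}}
\newcommand{\mR}{{\bf R}}\newcommand{\mS}{{\bf S}}\newcommand{\mT}{{\bf T}}
\newcommand{\mU}{{\bf U}}\newcommand{\mV}{{\bf V}}\newcommand{\mW}{{\bf W}}
\newcommand{\Sig}{\bm{\Sigma}}\newcommand{\Del}{\bm{\Delta}}
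\newcommand{\bth}{\bm{\theta}}\newcommand{\bxi}{\bm{\xi}}\newcommand{\bze}{\bm{\zeta}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Polynomial-Time Scene Adaptation for Gaussian Plug-and-Play Priors: The Price of a Noisy Guide in Image Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scene-adapted \textit{plug-and-play} (PnP) fusion learns the weights of a patch-based denoiser from a sharp guide image and then freezes them. This ensures convergence, but a noisy guide yields poor weights, and fitting them to all the data by maximum likelihood is a non-convex problem. We determine how well the weights can be adapted in polynomial time. We assume that the operators are known, that the denoiser depends affinely on $d$ unknown parameters, that the scene follows the Gaussian prior defined by the denoiser, and that the noise level of the denoiser does not exceed that of the data in any direction. We give a deterministic algorithm, needing no initial guess, whose risk exceeds that of PnP with the true weights by $O(\kappa d)$ times the noise variance of the guide, up to a logarithm. Here $\kappa$ is the ratio between the noise variances of the guide and of the denoiser. For blurred/noisy pairs with $n$ pixels, with $d$ and $\kappa$ growing as powers of $n$, we find the worst-case excess risk up to factors $n^{o(1)}$. In the same units, it is $\min\{n,\kappa^2d\}$ for weights frozen from the guide, $d$ with unlimited computation, and, if learning parity with noise is hard, $\min\{n,\kappa d\}$ in polynomial time.
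\end{abstract}

\section{Introduction}
\label{sec:intro}

Many imaging systems observe one scene twice, with complementary defects. A camera in dim light, for example, can take a long exposure, which is blurred, and a short one, which is noisy \cite{yuan}. The \textit{plug-and-play} (PnP) framework \cite{venkat,sreehari} fuses such data by running the \textit{alternating direction method of multipliers} (ADMM) with a denoiser in the role of the prior.

Teodoro, Bioucas-Dias, and Figueiredo \cite{teodoro} adapt this denoiser to the scene. They fit a \textit{Gaussian mixture model} (GMM) to the patches of the sharp image, which we call the \textit{guide}, and freeze the weights that each patch gives to the components. The denoiser becomes the proximity operator of an explicit quadratic function, and PnP-ADMM converges to a global minimum. Their guarantee holds whatever the weights, so it says nothing about their quality. In their experiments, fusion loses its advantage over plain deblurring as the guide gets noisier, which they attribute to the poorer learned model. Three questions follow:
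\begin{itemize}
\item[\textbf{(a)}] how much is lost by learning the weights from the guide alone?
\item[\textbf{(b)}] can they be learned from all the data, efficiently and with a global guarantee?
\item[\textbf{(c)}] if so, does the quality of the guide still matter?
\end{itemize}

The existing theory does not answer these questions. Convergence results for non-linear denoisers \cite{xu,hurault} and recovery guarantees for PnP \cite{wolf} take the prior as given. Priors are commonly fitted to degraded data by \textit{expectation-maximization} (EM) \cite{yu} or by majorization-minimization of the marginal likelihood \cite{buser}, which are local methods for a non-convex cost. Zwiernik \textit{et al.} \cite{zwiernik} obtain global guarantees for Gaussian likelihoods when the covariance is linear in the parameters and the number of samples is a large multiple of the dimension. Here there is a single image, and the weights enter linearly in the \textit{inverse} covariance of a field that is seen through noise. For such fields, one can subtract the noise covariance from the sample covariance and proceed as in the noiseless case \cite{loh}, but the resulting statistic does not favor the directions in which the data are accurate.

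We answer the three questions for scenes drawn from the Gaussian prior identified in \cite{teodoro}, with known operators and a denoiser that is affine in $d$ unknown parameters. We also require the ADMM penalty to be at least the largest curvature of the data term. Let $\kappa$ be the ratio between the noise variances of the guide and of the denoiser, and measure the excess risk over PnP with the true weights in units of the former variance. Our results are as follows.
\begin{itemize}
\item[\textbf{(i)}] We give a deterministic polynomial-time algorithm whose excess risk is $O(\kappa d)$, times a logarithm of the image size, of $\kappa$, and of the dynamic range of the prior (Theorem~\ref{th:main}). Its output is a convex combination of fixed-weight PnP estimates. It needs neither an initial guess nor identifiability of the parameters.
\item[\textbf{(ii)}] For blurred/noisy pairs, we show that freezing the weights from the guide costs $\kappa^2d$ in the worst case, however they are learned, while unlimited computation brings the cost down to $d$.
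\item[\textbf{(iii)}] If \textit{learning parity with noise} (LPN) is hard, no polynomial-time method of any kind improves on $\kappa d$ in the worst case.
\end{itemize}
The rates in (ii) and (iii) are capped at the number $n$ of pixels, and hold up to factors $n^{o(1)}$ when $d$ and $\kappa$ are powers of $n$ (Theorem~\ref{th:three}). In this model, a good guide is needed for computational reasons: statistically, the weights could be learned well enough from a very poor one.

Several ingredients are borrowed. Correlating data with the output of the current model is the idea of instrumental variables in system identification \cite{soderstrom}. Replacing a non-convex likelihood by a variational inequality is in the spirit of \cite{juditsky}, and our last step computes an accuracy certificate in the sense of \cite{nor}. Hiding a parity in a chain of latent variables goes back to \cite{kearns,mossel}; see \cite{moitra} for censored discrete Markov fields. That side information can make estimation tractable was shown in a different setting in \cite{alaoui}. To our knowledge, the statistic in Section~\ref{sec:stat}, its analysis, and the matching bounds are new.

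Section~\ref{sec:pnp} reviews PnP fusion with fixed weights and states the assumptions. Section~\ref{sec:stat} introduces the statistic used to adapt the weights, and Section~\ref{sec:alg} gives the algorithm and its guarantee. Section~\ref{sec:pairs} treats image pairs, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Plug-and-Play Fusion with Fixed Weights}
\label{sec:pnp}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\bx\|_\mH^2=\bx^T\mH\bx$, and $\preceq$ for the positive semi-definite (p.s.d.) order. The letter $c$ denotes positive absolute constants, which may change from line to line.

\subsection{Observation Model}
Stack all the observations of an image $\bx\in\mathbb{R}^n$, each divided by its noise level, as ${\bf o}=\mA\bx+\bxi$, where $\bxi\sim\NN(0,\mI)$ is independent of $\bx$. If one of them is a sharp image, $\mH=\mA^T\mA$ is invertible, and the least squares estimate is
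\begin{equation}
\by=\mH^{-1}\mA^T{\bf o}=\bx+\bn,\qquad \bn\sim\NN(0,\mN),\qquad \mN=\mH^{-1}. \label{eq:y}
\end{equation}
The residual ${\bf o}-\mA\by$ has a known law and is independent of $(\bx,\by)$. Thus $\by$ is a sufficient statistic, and the full data can be simulated from it.

\subsection{The Denoiser and Its Prior}
Consider a zero-mean GMM with covariances $\mC_1,\dots,\mC_K$, for patches of $n_p$ pixels taken with unit stride and periodic boundaries. The fixed-weight denoiser of \cite{teodoro}, for noise variance $\sigma^2$, is the matrix
\begin{equation}
\mW=\frac1{n_p}\sum_i\mP_i^T\Bigl(\sum_{j=1}^K\beta^i_j\,\mF_j\Bigr)\mP_i,\qquad \mF_j=\mC_j(\mC_j+\sigma^2\mI)^{-1}, \label{eq:W}
\end{equation}
where $\mP_i$ extracts patch $i$ and $(\beta_1^i,\dots,\beta_K^i)$ is a probability vector. It is shown in \cite{teodoro} that $\mW$ is symmetric, with eigenvalues in $[0,1)$, and is the proximity operator of a convex function $\phi$. The formula for $\phi$ given there says that $\phi/\sigma^2$ is, up to a constant, the negative log-density of the possibly degenerate Gaussian
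\begin{equation}
\NN(0,\mC),\qquad \mC=\sigma^2\,\mW(\mI-\mW)^{-1}. \label{eq:prior}
\end{equation}
Consequently, PnP-ADMM with penalty $1/\sigma^2$ converges to the minimizer of $\frac12\|\mA\bx-{\bf o}\|^2+\phi(\bx)/\sigma^2$, which is $\mC(\mC+\mN)^{-1}\by$.

\subsection{Assumptions}
We let the denoiser depend on a parameter $\bth\in\Theta\subset\mathbb{R}^d$, and denote by $\bx(\bth)$ the corresponding PnP estimate.
\begin{itemize}
\item[\textbf{A1}] The set $\Theta$ is a convex body. The matrix $\mW(\bth)$ is symmetric and affine in $\bth$, with $0\preceq\mW(\bth)\preceq(1-\gamma)\mI$ on $\Theta$, for some $\gamma>0$.
\item[\textbf{A2}] The noise covariance satisfies $\sigma^2\mI\preceq\mN\preceq\kappa\,\sigma^2\mI$.
\item[\textbf{A3}] The scene follows \eqref{eq:prior} with $\mW=\mW(\bth^*)$, for some unknown $\bth^*\in\Theta$.
\end{itemize}
Assumption A1 holds if the weights in \eqref{eq:W} are shared within given regions, or are interpolated from a coarse grid. It also holds if the weights are given and the matrices $0\preceq\mF_j\preceq(1-\gamma)\mI$ are the unknowns. The left inequality in A2 is the condition $1/\sigma^2\geq\|\mH\|$ on the penalty. The right one holds with $\kappa\sigma^2$ equal to the noise variance of the guide.

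Under A3, $\bx^*=\bx(\bth^*)$ is the posterior mean. Hence the \textit{excess risk} of any estimator $\hat\bx$ is
\begin{equation}
\mathcal{E}(\hat\bx)=\EE\|\hat\bx-\bx\|^2-\EE\|\bx^*-\bx\|^2=\EE\|\hat\bx-\bx^*\|^2, \label{eq:excess}
\end{equation}
and the same identity holds in the norm $\|\cdot\|_\mH$.

From now on, intensities are scaled so that $\sigma=1$. Define
\begin{equation}
\mQ=\mI-\mW,\qquad \mR=\mN-\mI,\qquad \Sig=\mC+\mN=\mQ^{-1}+\mR. \label{eq:QR}
\end{equation}
We omit the argument $\bth$, and mark values at $\bth^*$ with a star. Then $\gamma\mI\preceq\mQ\preceq\mI$, $0\preceq\mR\preceq(\kappa-1)\mI$, and
\begin{equation}
\by\sim\NN(0,\Sig_*),\qquad \bx(\bth)=\by-\mN\Sig^{-1}\by. \label{eq:xth}
\end{equation}

\section{Which Statistic Should the Weights Be Fitted To?}
\label{sec:stat}

\subsection{Data Energy Minus Residual Energy}
Let $\hat\bz=\mQ^{-1}\Sig^{-1}\by$. This is the input of the denoiser at the fixed point of ADMM, and it satisfies $\mW\hat\bz=\bx(\bth)$. Let $\br=\by-\hat\bz=\mR\Sig^{-1}\by$ be the corresponding residual, and let $\mE_i=\partial\mQ/\partial\theta_i$, which is a constant matrix.

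There are two familiar ways of fitting $\bth$. The method of moments matches $\by^T\mE_i\by$ to its expected value. This leads to a convex problem, but both factors carry noise of variance up to $\kappa$. Maximum likelihood, and hence EM, matches $\hat\bz^T\mE_i\hat\bz$ to its expected value. Both factors are now filtered, but convexity is lost. We use instead
\[
\by^T\mE_i\by-\br^T\mE_i\br=2\,\by^T\mE_i\hat\bz-\hat\bz^T\mE_i\hat\bz,
\]
in which every term has a filtered factor. Subtracting the expected value under $\bth$ gives the vector field $\bg(\bth)\in\mathbb{R}^d$, with entries
\begin{equation}
g_i(\bth)=\by^T\mE_i\by-\br^T\mE_i\br-\tr\bigl[\mE_i(\Sig-\mR\Sig^{-1}\mR)\bigr]. \label{eq:g}
\end{equation}
We do not need $\bg$ to be a gradient or to be monotone. It is enough that it points away from $\bth^*$ whenever the reconstruction at $\bth$ is poor. Accordingly, we compare
\begin{equation}
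G(\bth)=\langle\bg(\bth),\bth-\bth^*\rangle\qquad\mbox{with}\qquad \ell(\bth)=\|\bx(\bth)-\bx^*\|_\mH^2. \label{eq:Gl}
\end{equation}

\subsection{Analysis of the Statistic}
The sign of $G$ comes from a known matrix form of Chebyshev's sum inequality \cite{bourin}.

\begin{lemma}\label{lem:cheb}
If $\mV$ and $\mT$ are symmetric, and $f$ and $h$ are non-decreasing on the spectrum of $\mV$, then
$\tr[f(\mV)\mT h(\mV)\mT]\leq\tr[f(\mV)h(\mV)\mT^2]$.
\end{lemma}
\begin{proof}
In an eigenbasis of $\mV$, the right side minus the left side is $\frac12\sum_{i,j}(f(v_i)-f(v_j))(h(v_i)-h(v_j))T_{ij}^2\geq0$.
\end{proof}

The next lemma, proved in Appendix A, is the core of the paper. It holds however far $\bth$ is from $\bth^*$, and its constants do not depend on $n$ or $\gamma$.

\begin{lemma}\label{lem:key}
Under A1--A3, for every fixed $\bth\in\Theta$ and every $\eta>0$, with probability at least $1-5e^{-\eta}$,
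\[
\ell(\bth)\leq96\,G(\bth)+c\,\kappa\,\eta .
\]
\end{lemma}

Notice that the likelihood statistic $\hat\bz^T\mE_i\hat\bz$ enters \eqref{eq:g} with a \textit{negative} sign. When $\bth$ overestimates some variances and underestimates others, this term adds to $G$ a positive quantity ($Y$ in Appendix A) that absorbs the largest fluctuations of $\by^T\mE_i\hat\bz$.

The algorithm visits points that depend on the data, so we need a uniform version. Let $L=\log(2n\kappa/\gamma)$.

\begin{corollary}\label{cor:unif}
Under A1--A3, $\;\EE\sup_{\bth\in\Theta}[\ell(\bth)-96\,G(\bth)]\leq c\,\kappa\,d\,L$.
\end{corollary}
\begin{proof}
Both $\ell$ and $G$ depend on $\bth$ only through $\mQ$. On the convex set $\gamma\mI\preceq\mQ\preceq\mI$, we have $\|\Sig\|\leq\kappa/\gamma$ and $\|\Sig^{-1}\|\leq1$, and both matrices are $\gamma^{-2}$-Lipschitz in $\mQ$, in spectral norm. Hence $\ell$ and $G$ are Lipschitz in $\mQ$, with constant $c\kappa^2\gamma^{-2}(n+\|\by\|^2)$. The expectation of this constant is at most $c/\delta$, where $\delta=\gamma^3/(n\kappa^3)$.

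The set $\mQ(\Theta)$ has dimension at most $d$ and diameter at most $1$, so it contains a $\delta$-net with at most $(3/\delta)^d$ points. By Lemma~\ref{lem:key} and the union bound, the expected maximum of $\ell-96\,G$ on the net is at most $c\kappa[1+\log5+d\log(3/\delta)]$. Passing from the net to $\Theta$ adds at most $c$.
\end{proof}

\section{Scene Adaptation with a Global Guarantee}
\label{sec:alg}

\subsection{The Algorithm}
Suppose that $\Theta$ is given by a separation oracle and lies in a known box. Let $\mathcal{B}$ be the ball circumscribed about this box, and suppose that $\Theta$ contains a ball whose radius is $1/\varrho$ times that of $\mathcal{B}$. Put
\begin{equation}
\Lambda=\kappa^2\|\by\|^2+n\kappa/\gamma,\qquad t_{\max}=\bigl\lceil2d(d+1)\log(2\varrho^2\Lambda)\bigr\rceil .
\end{equation}
Algorithm~1 runs the ellipsoid method with cuts given by $\bg$, and then mixes the reconstructions that it has visited. Since the set $\Pi$ is a polytope, finding the mixing weights is a linear program.

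\begin{algorithm}[ht]
\KwIn{$\by$, $\mN$, $\mW(\cdot)$, $\Theta$}
\KwOut{$\hat\bx$}
Let $\Pi$ be the box, let the current ellipsoid be $\mathcal{B}$, and set $\mathcal{T}=\emptyset$\;
\For{$t=1,\dots,t_{\max}$}{
Let $\bth_t$ be the center of the ellipsoid\;
\eIf{$\bth_t\in\Theta$}{
Compute $\bx(\bth_t)$ by \eqref{eq:xth} and $\bg_t=\bg(\bth_t)$ by \eqref{eq:g}, and add $t$ to $\mathcal{T}$\;
If $\bg_t=0$, return $\hat\bx=\bx(\bth_t)$\;}{
Get $\bg_t\neq0$ with $\langle\bg_t,\bth-\bth_t\rangle\leq0$ on $\Theta$, and add this constraint to $\Pi$\;}
Replace the ellipsoid by the smallest one containing its half $\{\bth:\langle\bg_t,\bth-\bth_t\rangle\leq0\}$\;}
Find a probability vector $(\lambda_t)_{t\in\mathcal{T}}$ minimizing $\max_{\bth\in\Pi}\sum_{t\in\mathcal{T}}\lambda_t\langle\bg_t,\bth_t-\bth\rangle$\;
Return $\hat\bx=\sum_{t\in\mathcal{T}}\lambda_t\,\bx(\bth_t)$\;
\caption{Scene Adaptation from All the Data}
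\end{algorithm}

\subsection{Convergence Proof}

\begin{theorem}\label{th:main}
Under A1--A3, for every $\bth^*\in\Theta$, the output of Algorithm~1 satisfies
\begin{equation}
\EE\|\hat\bx-\bx^*\|_\mH^2\leq c\,\kappa\,d\,L,\qquad\mbox{hence}\qquad\mathcal{E}(\hat\bx)\leq c\,\|\mN\|\,\kappa\,d\,L, \label{eq:main}
\end{equation}
where $L=\log(2n\kappa/\gamma)$. The algorithm is deterministic. It performs $O(d^2\log(2\varrho\Lambda))$ iterations, each with one oracle call and a number of arithmetic operations polynomial in $n$ and $d$, and solves one linear program.
\end{theorem}

\begin{proof}
We first bound the cuts. Since $0\preceq\mR\preceq\Sig$, we have $0\preceq\Sig-\mR\Sig^{-1}\mR\preceq\Sig$. Moreover, $\|\br\|\leq(\kappa-1)\|\by\|$, and any two matrices in $\mQ(\Theta)$ differ by at most $1$ in norm. By \eqref{eq:g}, for $t\in\mathcal{T}$ the linear function $\langle\bg_t,\cdot\rangle$ varies by at most $\Lambda$ on $\Theta$. It therefore varies by at most $\varrho\Lambda$ on $\mathcal{B}$.

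Suppose that the loop runs to its end, and let $s=1/(\varrho\Lambda)\leq1$. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$ \cite{gls}, so the final volume is less than $s^d\,\mathrm{vol}(\Theta)$. Take any $\bth$ in the final polytope $\Pi$, which contains $\Theta$. Comparing volumes, there is $\bth'\in\Theta$ such that $\bth+s(\bth'-\bth)$ lies outside the final ellipsoid. This point belongs to $\Pi\subset\mathcal{B}$, so it violates a cut made at some $t\in\mathcal{T}$. For that $t$,
\[
\langle\bg_t,\bth_t-\bth\rangle<s\,\langle\bg_t,\bth'-\bth\rangle\leq1 .
\]
Thus $\mathcal{T}\neq\emptyset$ and $\max_{\bth\in\Pi}\min_{t\in\mathcal{T}}\langle\bg_t,\bth_t-\bth\rangle\leq1$. By the minimax theorem, the value of the linear program is at most $1$. Taking $\bth=\bth^*$ gives
\begin{equation}
\sum_{t\in\mathcal{T}}\lambda_t\,G(\bth_t)\leq1. \label{eq:cert}
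\end{equation}
If the algorithm stops because $\bg_t=0$, then \eqref{eq:cert} holds with all the weight on that $t$. In both cases, by convexity,
\[
\|\hat\bx-\bx^*\|_\mH^2\leq\sum_{t\in\mathcal{T}}\lambda_t\,\ell(\bth_t)\leq96+\sup_{\bth\in\Theta}[\ell(\bth)-96\,G(\bth)].
\]
Corollary~\ref{cor:unif} and $\mH\succeq\mI/\|\mN\|$ give \eqref{eq:main}.
\end{proof}

Theorem~\ref{th:main} uses no property of the operators other than A2. It also covers hyperspectral sharpening, as formulated in \cite{teodoro}, when A1 and A3 hold, the penalty is large enough, and the multispectral response is injective on the spectral subspace.

\section{Application to Deblurring Image Pairs}
\label{sec:pairs}

\subsection{Formulation}
The data are now a blurred image and a noisy guide,
\begin{equation}
\by_b=\mB\bx+\bn_b,\qquad \by_n=\bx+\bn_n,
\end{equation}
where $\mB$ is a known cyclic convolution with $\|\mB\|\leq1$, and the noises are independent, white, and Gaussian, with variances $\sigma_b^2$ and $\sigma_n^2$. Thus $\mH=\mB^T\mB/\sigma_b^2+\mI/\sigma_n^2$. We take $\sigma^{-2}=\sigma_b^{-2}+\sigma_n^{-2}$, so that A2 holds with
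\begin{equation}
\kappa=\sigma_n^2/\sigma^2=1+\sigma_n^2/\sigma_b^2 .
\end{equation}

Call an estimator \textit{guide-frozen} if, for each value of $\by_n$, it is an affine function of $\by_b$. Its dependence on $\by_n$ is arbitrary, and need not be efficiently computable. The method of \cite{teodoro}, with its tuning parameters fixed, is guide-frozen, whichever way the GMM and the weights are learned from $\by_n$.

\subsection{Upper Bounds}
The following corollary is proved in Appendix B.

\begin{corollary}\label{cor:upper}
For image pairs satisfying A1 and A3,
\begin{itemize}
\item[\textbf{(i)}] some estimator, with no limit on its running time, has $\mathcal{E}\leq c\,\sigma_n^2\,dL$;
\item[\textbf{(ii)}] Algorithm~1 has $\mathcal{E}\leq c\,\sigma_n^2\,\kappa\,dL$;
\item[\textbf{(iii)}] some guide-frozen estimator has $\mathcal{E}\leq c\,\sigma_n^2\,\kappa^2dL$.
\end{itemize}
\end{corollary}

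\subsection{Optimality}
All three powers of $\kappa$ are exact. For the middle one, we need a standard assumption from learning theory and cryptography (see \cite{bkw}). For $\bs\in\{\pm1\}^k$ and $A\subset\{1,\dots,k\}$, let $\chi_A(\bs)=\prod_{j\in A}s_j$.

\smallskip
\noindent\textbf{LPN assumption.} Let $\bs$ be uniform. A sample is a pair $(A,\,e\,\chi_A(\bs))$, where $A$ is a uniform subset and $e$ is an independent sign, equal to $-1$ with probability $1/8$. No randomized algorithm with access to independent samples, running in time polynomial in $k$, outputs $\bs$ with probability at least $1/2$ for all large $k$.
\smallskip

Fix $0<p<1$ and $q>0$. Let $\mathcal{P}_n$ be the set of image pair problems that satisfy A1 and A3, have at most $n$ pixels, have a denoiser \eqref{eq:W} whose weights are affine in $\bth$, and satisfy
\[
d\leq n^p,\qquad\kappa=n^q,\qquad\gamma\geq n^{-q-1},\qquad\log\varrho\leq n .
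\]
An estimator is given the data and everything that defines the problem, except $\bth^*$. As usual, running times refer to real numbers kept to polynomially many bits, which the ellipsoid method tolerates \cite{gls}. The \textit{exponent} of a class of estimators is the infimum of the numbers $r$ for which some member of the class has $\mathcal{E}=O(\sigma_n^2\,n^r)$, uniformly over $\mathcal{P}_n$ and $\bth^*$.

\begin{theorem}\label{th:three}
For all $0<p<1$ and $q>0$,
\begin{itemize}
\item[\textbf{(i)}] the exponent of the class of all estimators is $p$;
\item[\textbf{(ii)}] under the LPN assumption, the exponent of the randomized polynomial-time estimators is $\min\{1,\,p+q\}$;
\item[\textbf{(iii)}] the exponent of the guide-frozen estimators is $\min\{1,\,p+2q\}$.
\end{itemize}
\end{theorem}

The upper bounds follow from Corollary~\ref{cor:upper} and from the trivial estimator $\hat\bx=\by_n$, which has $\mathcal{E}\leq n\sigma_n^2$. The lower bounds are proved in Appendices C and D.

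In the worst case, freezing improves on the trivial exponent only if $q<(1-p)/2$, whereas Algorithm~1 does so whenever $q<1-p$. Measured in decibels, the tolerable gap between the two noise levels is doubled. Under the LPN assumption, no efficient method extends it further.

\section{Conclusion}
\label{sec:conc}

We showed that the weights of a linear PnP denoiser can be adapted to all the data in polynomial time, with a global risk guarantee, when the scene follows the prior defined by the denoiser. For blurred/noisy pairs, this reduces the worst-case price of a noisy guide from $\kappa^2$ to $\kappa$. The remaining factor $\kappa$ is statistically unnecessary, but its exponent cannot be lowered in polynomial time unless LPN is easy.

The lower bounds concern worst-case families of denoisers, and do not say that EM fails on natural images. The upper bound is informative only if $\kappa d$ is well below $n$, so the weights must be shared among patches. We used the ellipsoid method for its short analysis, and have not tested it numerically. Denoisers tuned to a higher noise level than A2 allows, non-Gaussian scenes, and unknown blurs remain open.

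\section*{Appendix A: Proof of Lemma~\ref{lem:key}}

We use standard bounds on Gaussian quadratic forms \cite{laurent,blm}. If $\bxi\sim\NN(0,\mI)$ and $\mK$ is square, each of the two inequalities
\begin{equation}
\pm(\bxi^T\mK\bxi-\tr\mK)\leq2\|\mK\|_F\sqrt\eta+2\|\mK\|\eta \label{eq:hw}
\end{equation}
fails with probability at most $e^{-\eta}$. If $\mK\succeq0$, the last term can be dropped for the minus sign. In particular, a centered Gaussian vector $\bw$ satisfies, with probability at least $1-e^{-\eta}$,
\begin{equation}
\|\bw\|^2\leq2\,\EE\|\bw\|^2+3\,\|\cov(\bw)\|\,\eta. \label{eq:norm}
\end{equation}

\begin{proof}
\textit{Step 1: change of coordinates.} Fix $\bth$. Within this proof, replace $\by$, $\mR$, and $\mN$ by $\mQ^{1/2}\by$, $\mQ^{1/2}\mR\mQ^{1/2}$, and $\mQ^{1/2}\mN\mQ^{1/2}$, and put
\[
\mV=\mQ^{1/2}\mQ_*^{-1}\mQ^{1/2},\qquad\Del=\mI-\mV^{-1},\qquad\mT=(\mI+\mR)^{-1}\preceq\mI .
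\]
Now $\by\sim\NN(0,\mV+\mR)$, $\mN=\mR+\mQ$, and the residual is $(\mI-\mT)\by$. Since $\sum_i(\theta_i-\theta_i^*)\mE_i=\mQ^{1/2}\Del\mQ^{1/2}$, the definitions \eqref{eq:Gl} become
\begin{align}
G&=\by^T\mM\by-\tr(\mM\mT^{-1}), & \mM&=\Del\mT+\mT\Del-\mT\Del\mT, \label{eq:GM}\\
\ell&=\|\mT\by-\bu\|_\mN^2, & \bu&=(\mV+\mR)^{-1}\by. \label{eq:lu}
\end{align}

Let $\mU$ be obtained from $\mV$ by replacing each eigenvalue $v$ by $\min\{v,3\}$, and let $\mS=\mU+\mR$. We have $\mQ\preceq\mI$ and $\mQ\preceq\mV$, so $\mQ^{-1}\succeq(\mI+\mV^{-1})/2\succeq\mU^{-1}/2$, that is, $\mQ\preceq2\mU$. Together with $\mR\preceq(\kappa-1)\mQ$, this gives
\begin{equation}
\mR\preceq\kappa\mV,\qquad\mR\preceq2(\kappa-1)\mU,\qquad\mN\preceq\mT^{-1},\qquad\mN\preceq\mV+\mR,\qquad\mN\preceq2\mS. \label{eq:ord}
\end{equation}
From $\mS\preceq3\mT^{-1}$ we also get
\begin{equation}
\mT\mS\mT\preceq3\mT,\qquad(\mI-\mT)\mS(\mI-\mT)\preceq3\mR^2\mT\preceq3\mR. \label{eq:TS}
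\end{equation}
Let $\bm\Gamma=\Del(\mU-\mI)\succeq0$. Its eigenvalues are $(v-1)^2/v$ for $v\leq3$, and $2(1-1/v)\geq4/3$ for $v>3$. Checking these two cases yields
\begin{equation}
\Del^2\mU\preceq\tfrac32\bm\Gamma,\qquad(\mU-\mI)^2\preceq3\bm\Gamma,\qquad(\mV-\mU)\mV^{-2}\preceq\tfrac1{16}\bm\Gamma,\qquad\|\Del\mU\|\leq3. \label{eq:scal}
\end{equation}

We may write $\by=\ba+\bb$, with independent $\ba\sim\NN(0,\mS)$ and $\bb\sim\NN(0,\mV-\mU)$. The covariance of $\bb$ may be huge, so we work with the realized value of $\bb$. Define
\[
D=\tr(\bm\Gamma\mT),\qquad X=\bb^T\mT\bb,\qquad Y=\|\mV^{-1/2}\mT\bb\|^2,\qquad Z=\|\mT^{1/2}\mV^{-1}\bb\|^2 .
\]
We will show that
\begin{align}
G&\geq(D+X)/4-c\kappa\eta &&\mbox{with probability at least }1-3e^{-\eta}, \label{eq:half1}\\
\ell&\leq24(D+X)+c\eta &&\mbox{with probability at least }1-2e^{-\eta}. \label{eq:half2}
\end{align}
These two inequalities imply the lemma.

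\textit{Step 2: proof of \eqref{eq:half1}.} Since $\mS-\mT^{-1}=\mU-\mI$, \eqref{eq:GM} splits as
\[
G=\underbrace{\tr[\mM(\mU-\mI)]}_{G_0}+\underbrace{\ba^T\mM\ba-\tr(\mM\mS)}_{G_1}+\underbrace{\bb^T\mM\bb}_{G_2}+\underbrace{2\,\ba^T\mM\bb}_{G_3}.
\]
Both $\Del$ and $\mU-\mI$ are non-decreasing functions of $\mV$. By Lemma~\ref{lem:cheb} and $\mT^2\preceq\mT$,
\[
G_0=2D-\tr[\Del\mT(\mU-\mI)\mT]\geq2D-\tr(\bm\Gamma\mT^2)\geq D .
\]

Next, $\ba^T\mM\ba=[(2\mI-\mT)\ba]^T\Del[\mT\ba]$. The two vectors in brackets equal $\ba\pm(\mI-\mT)\ba$. By \eqref{eq:ord} and \eqref{eq:TS}, both have covariance at most $2\mS+6\mR\preceq16\kappa\mU$, and the second also has covariance at most $3\mT$. By \eqref{eq:scal}, the matrix $\mK=\mS^{1/2}(2\mI-\mT)\Del\mT\mS^{1/2}$ therefore satisfies
\[
\|\mK\|_F^2\leq48\kappa\tr(\Del^2\mU\mT)\leq72\kappa D,\qquad\|\mK\|\leq16\kappa\|\Del\mU\|\leq48\kappa .
\]
By \eqref{eq:hw}, $G_1\geq-D/4-c\kappa\eta$, except with probability $e^{-\eta}$.

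For the third term, expand $\Del=\mI-\mV^{-1}$ and use $\|\mT\bb\|^2\leq X$:
\[
G_2=2X-2\,\bb^T\mV^{-1}\mT\bb-\|\mT\bb\|^2+Y\geq X+Y-2\sqrt{XZ}\geq X/2+Y-2Z .
\]

Given $\bb$, the term $G_3$ is a centered Gaussian with standard deviation $2\|\mS^{1/2}\mM\bb\|$. Write $\mM\bb=\mT\Del\bb+(\mI-\mT)\Del\mT\bb$. By \eqref{eq:TS}, $\mT\mR\mT\preceq\mT$, and $\mR\preceq\kappa\mV$,
\[
\|\mS^{1/2}\mM\bb\|\leq\sqrt3\,\bigl(\|\mT^{1/2}\Del\bb\|+\|\mR^{1/2}\Del\mT\bb\|\bigr)\leq\sqrt3\,\bigl(2\sqrt X+\sqrt Z+\sqrt{\kappa Y}\bigr).
\]
Hence, except with probability $e^{-\eta}$,
\[
G_3\geq-2\sqrt{6\eta}\,\bigl(2\sqrt X+\sqrt Z+\sqrt{\kappa Y}\bigr)\geq-X/4-Y-Z-c\kappa\eta .
\]
Adding the four bounds gives $G\geq3D/4+X/4-3Z-c\kappa\eta$. The covariance of $\mT^{1/2}\mV^{-1}\bb$ has norm at most $1$ and, by \eqref{eq:scal}, trace at most $D/16$. By \eqref{eq:norm}, $Z\leq D/8+3\eta$, except with probability $e^{-\eta}$. This proves \eqref{eq:half1}.

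\textit{Step 3: proof of \eqref{eq:half2}.} Let $\bw=\mN^{1/2}(\mT\ba-\bu)$. By \eqref{eq:lu} and \eqref{eq:ord}, $\ell\leq2X+2\|\bw\|^2$. The vector $\bw$ is centered and Gaussian, with
\[
\cov(\bw)\preceq\mN^{1/2}\bigl[6\mT+2(\mV+\mR)^{-1}\bigr]\mN^{1/2}\preceq8\mI .
\]
To bound its mean square, note that $\bu=\EE[\mS^{-1}\ba\,|\,\by]$, so that
\[
\mT\ba-\bu=\mT\bigl(\ba-\EE[\ba\,|\,\by]\bigr)+\EE\bigl[(\mT-\mS^{-1})\ba\,\big|\,\by\bigr],
\]
and the two terms are uncorrelated.

Let $\mu_i$ be the eigenvalues of $\mT^{1/2}(\mV-\mU)\mT^{1/2}$, and let $\mu=\sum_i\min\{\mu_i,3\}$. The matrix $\cov(\ba\,|\,\by)=\cov(\bb\,|\,\by)$ is bounded above both by $\mS\preceq3\mT^{-1}$ and by $\mV-\mU$. So the first term has mean squared $\mN$-norm at most $\tr[\mT\cov(\ba\,|\,\by)]\leq\mu$. For the second term, Jensen's inequality and $\mN\preceq2\mS$ give the bound
\[
2\tr[(\mT\mS-\mI)^2]=2\tr\bigl[(\mT(\mU-\mI))^2\bigr]\leq2\tr[(\mU-\mI)^2\mT]\leq6D .
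\]
By \eqref{eq:norm}, $\|\bw\|^2\leq2\mu+12D+24\eta$, except with probability $e^{-\eta}$.

Finally, $X=\sum_i\mu_i\xi_i^2\geq\sum_i\min\{\mu_i,3\}\xi_i^2$, with independent standard normal $\xi_i$. Except with probability $e^{-\eta}$, we thus have $X\geq\mu-2\sqrt{3\mu\eta}\geq\mu/2-6\eta$. Combining these bounds gives $\ell\leq10X+24D+96\eta$, which implies \eqref{eq:half2}.
\end{proof}

\section*{Appendix B: Proof of Corollary~\ref{cor:upper}}

\begin{proof}
Since $\|\mN\|\leq\sigma_n^2$, it suffices to bound $\EE\|\hat\bx-\bx^*\|_\mH^2$. Claim (ii) is Theorem~\ref{th:main}.

For (i), we use the following theorem of Bellec \cite{bellec}. Given $m\geq2$ fixed matrices $\mK_j$ of norm at most $1$, and an observation ${\bf v}\sim\NN(\bmu,\mI)$, there is an estimator whose mean squared error is at most $\min_j\EE\|\mK_j{\bf v}-\bmu\|^2+c\log m$, for every $\bmu$. Apply it conditionally on $\bx$, with ${\bf v}=\mN^{-1/2}\by$ and the matrices $\mI-\mN^{1/2}\Sig^{-1}\mN^{1/2}$, where $\bth$ ranges over the net in the proof of Corollary~\ref{cor:unif}. These matrices have eigenvalues in $[0,1]$, and the net point closest to $\bth^*$ has $\EE\,\ell\leq c$. Averaging over $\bx$ and using \eqref{eq:excess} in the norm $\|\cdot\|_\mH$ gives the bound $c\,dL$.

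For (iii), compute the points $\bth_t$ and the weights $\lambda_t$ by running Algorithm~1 on the guide alone, that is, with $(\by_n,\kappa\mI)$ in place of $(\by,\mN)$. Return $\sum_t\lambda_t\bx(\bth_t)$, where $\bx(\bth_t)$ uses both images. This estimator is guide-frozen. Mark with a prime the quantities associated with the guide alone.

The difference $\by_n-\by$ is a function of the residual ${\bf o}-\mA\by$, so it is independent of $\by$. In Appendix A, we can therefore use the same vector $\bb$ for $\by$ and $\by_n$, and add this difference to $\ba$. Moreover,
\[
\mT'=(\mI+(\kappa-1)\mQ)^{-1}\succeq\mI/\kappa\succeq\mT/\kappa,
\]
so $D+X\leq\kappa(D'+X')$. Combining \eqref{eq:half1} for the guide with \eqref{eq:half2} for the pair gives $\ell\leq96\kappa G'+c\kappa^2\eta$, with probability at least $1-5e^{-\eta}$. The net argument of Corollary~\ref{cor:unif} and inequality \eqref{eq:cert} for $G'$ then give the bound $c\kappa^2dL$.
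\end{proof}

\section*{Appendix C: Lower Bounds in Theorem~\ref{th:three} (i) and (iii)}

All our examples have the following form. The image has $k+1$ columns, and $\mB$ replaces each row by its mean, which is a horizontal cyclic motion blur. We describe each row in an orthonormal basis indexed by $0,\dots,k$, in which vector $0$ is constant. With $\sigma=1$, we have $\sigma_n^2=\kappa$ and $\sigma_b^{-2}=1-1/\kappa$, so on each row
\begin{equation}
\mN=\mathrm{diag}(1,\kappa,\dots,\kappa),\qquad\mR=\mathrm{diag}(0,\kappa-1,\dots,\kappa-1). \label{eq:row}
\end{equation}
We take $n$ large, so that $\kappa\geq2$.

The patches have size $1\times(k+1)$, so the patches in a row are its cyclic shifts. Any symmetric matrix with eigenvalues in $(0,1]$ equals $\mI-\mF_j$ for some covariance $\mC_j$; we specify components by this matrix. We include in the GMM all the cyclic shifts of each component, and give shifted patches the shifted components. Then, by \eqref{eq:W}, $\mQ$ is block diagonal, and the block of each row can be any convex combination of the chosen matrices.

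The rows are thus independent. On each of them we can write $\by=\bz+\mR^{1/2}\bxi$, where $\bz\sim\NN(0,\mQ_*^{-1})$ is $\bx$ plus standard white noise, and $\bxi\sim\NN(0,\mI)$ is independent of $(\bx,\bz)$. We use the rescaled variables
\[
\bze=(z_0,\dots,z_{k-1},z_k/\sqrt\kappa),\qquad\bar y=y_k/\sqrt\kappa .
\]
Suppose that $y_0$ and $\bar y$ have variances $v$ and $v'$, and covariance $\omega$. The noise $y_k-x_k$ has covariances $0$ and $\sqrt\kappa$ with them, so
\begin{equation}
\EE[x_k\,|\,y_0,y_k]=y_k-\sqrt\kappa\;\frac{v\,\bar y-\omega\,y_0}{vv'-\omega^2}. \label{eq:cond}
\end{equation}

\begin{proof}[Proof of the lower bounds in (i) and (iii)]
Take $k=1$ and two components, for which
\[
\cov(\bze)=\begin{bmatrix}4\pm1&1\\1&4\end{bmatrix}.
\]
These matrices lie between $2\mI$ and $6\mI$, so A1 holds with $\gamma=1/(6\kappa)$. There are $d=\lfloor n^p\rfloor$ groups of $m$ rows. The rows of group $j$ give weights $(1\pm\theta_j)/2$ to the two components, and $\Theta=[-1,1]^d$. Draw $\bth^*$ uniformly from $\{\pm1\}^d$; the worst-case excess risk is at least its average.

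In each row, $x_1^*$ is given by \eqref{eq:cond}, with $v\in\{3,5\}$, $v'=5-1/\kappa$, and $\omega=1$. The coefficient of $y_0$ is $\sqrt\kappa/(vv'-1)$, and its two possible values differ by at least $c\sqrt\kappa$.

For (i), take $m=1$. The two possible densities of $(y_0,\bar y)$ are both at least $c$ on $[-1,1]^2$. The two possible values of $x_1^*$ differ by a linear form whose square integrates to at least $c\kappa$ on this square. Whatever the other rows are, any estimator thus has $\EE(\hat x_1-x_1^*)^2\geq c\kappa$ in each row. Summing gives $\mathcal{E}\geq c\,\sigma_n^2\,d$.

For (iii), take $m=\min\{\lfloor\kappa^2/2\rfloor,\lfloor n/(2d)\rfloor\}$. Fix a row. In it, $y_0=(1-1/\kappa)y_{b,0}+y_{n,0}/\kappa$. Let $h(\by_n)$ and $h^*$ be the coefficients of $y_{b,0}$ in $\hat x_1$ and in $x_1^*$. Given $\bx$ and $\by_n$, the image $\by_b$ has covariance $\sigma_b^2\mI\succeq\mI$. Since $\hat x_1-x_1^*$ is affine in $\by_b$,
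\[
\EE(\hat x_1-x_1^*)^2\geq\EE\,(h(\by_n)-h^*)^2 .
\]
The two possible values of $h^*$ differ by at least $c\sqrt\kappa$, and the guide cannot distinguish them reliably. Indeed, the two possible covariances of a row of $\by_n$ are at least $\kappa\mI$, and differ by $2$ in one diagonal entry. The Kullback--Leibler divergence from the larger to the smaller is thus at most $1/\kappa^2$ per row, and at most $1/2$ for the group. By Pinsker's inequality, flipping the sign of the group changes the law of $\by_n$ by at most $1/2$ in total variation. Hence $\EE(h(\by_n)-h^*)^2\geq c\kappa$. Summing over the $md$ rows gives $\mathcal{E}\geq c\,\sigma_n^2\min\{n,\kappa^2d\}$.
\end{proof}

\section*{Appendix D: Lower Bound in Theorem~\ref{th:three} (ii)}

\begin{proof}
Suppose that, for some $\epsilon>0$, a polynomial-time estimator has $\mathcal{E}\leq\sigma_n^2\,n^{\min\{1,p+q\}-\epsilon}$ on $\mathcal{P}_n$, for all large $n$. We use it to solve LPN. Given a large $k$, let $n=\lceil k^{10/\min\{p,q,\epsilon\}}\rceil$. Then $n$ is polynomial in $k$, and each of $n^p$, $\kappa$, and $n^\epsilon$ is at least $k^{10}$.

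\textit{Step 1: the instance.} Use the setting of Appendix C. Let $\alpha=k^{-1/k}$, and let $\bm\Omega$ be diagonal, with first and last entries $1-\alpha$ and all the others $(1-\alpha)^2$. For $j=1,\dots,k$, define two components $\mQ_j^\pm$ by
\[
\bz^T\mQ_j^\pm\bz=\frac\alpha4(\zeta_j\mp\zeta_{j-1})^2+\frac1{4k}\bze^T\bm\Omega\bze .
\]
Since $1-\alpha\geq1/(2k)$, their eigenvalues lie in $[1/(16k^3\kappa),1]\subset[n^{-q-1},1]$. The image consists of $J$ groups of $m$ rows, where
\[
J=\lfloor n^p/k\rfloor,\qquad m=\min\bigl\{\lfloor\kappa/k^4\rfloor,\lfloor n/((k+1)J)\rfloor\bigr\},\qquad\mbox{so that}\quad mJ\geq c\,n^{\min\{1,p+q\}}/k^5 .
\]
Each group has its own $k$ parameters in $[-1,1]$, and each row has a known set $A\subset\{1,\dots,k\}$. The row gives weights $(1\pm\theta_j)/(2k)$ to $\mQ_j^\pm$ if $j\in A$, and weight $1/k$ to $\mQ_j^+$ otherwise. This problem belongs to $\mathcal{P}_n$.

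Suppose that the parameters of the group form a vector $\bs\in\{\pm1\}^k$. Put $s_j'=s_j$ for $j\in A$, and $s_j'=1$ otherwise. The block of the row then has the quadratic form
\[
\frac1{4k}\Bigl[\alpha\sum_{j=1}^k(\zeta_j-s_j'\zeta_{j-1})^2+\bze^T\bm\Omega\bze\Bigr]=\frac1{4k}\Bigl[(1-\alpha^2)\zeta_0^2+\sum_{j=1}^k(\zeta_j-\alpha s_j'\zeta_{j-1})^2\Bigr].
\]
So $\bze$ is an autoregressive chain. All its entries have variance $v=4k/(1-\alpha^2)\in[4k,4k^2]$, and its two ends have correlation $\alpha^k\chi=\chi/k$, where $\chi=\chi_A(\bs)$. In \eqref{eq:cond}, we have $v'=v+1-1/\kappa\leq2v$ and $\omega=\chi v/k$.

\textit{Step 2: an accurate image reveals the parities.} Let $m_\chi$ denote the right side of \eqref{eq:cond}, and let $\nu=y_0/\sqrt v$, which is standard normal. Both $m_+$ and $m_-$ can be computed from the data, and
\begin{equation}
|m_+-m_-|\geq\frac{2\sqrt\kappa\,(v/k)\,|y_0|}{vv'}\geq\frac{\sqrt\kappa\,|\nu|}{2k^2}. \label{eq:sep}
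\end{equation}
The interior coordinates $y_1,\dots,y_{k-1}$ add little to this estimate. Conditionally on $(y_0,y_k)$, their covariance is at least $(\kappa-1)\mI$. The conditional covariance of each $y_j$ with $y_k-x_k$ equals that of $\zeta_j$, so its square is at most $\kappa v$. Therefore
\[
\EE(x_k^*-m_\chi)^2\leq k\kappa v/(\kappa-1)\leq8k^3 .
\]
For a uniformly chosen row, the assumed bound on $\mathcal{E}$ now gives
\[
\EE(\hat x_k-m_\chi)^2\leq2\,\mathcal{E}/(mJ)+16k^3\leq c\,\kappa/k^5 .
\]
Let $\hat\chi$ be the sign for which $m_{\hat\chi}$ is closer to $\hat x_k$. By \eqref{eq:sep}, $\hat\chi\neq\chi$ implies $(\hat x_k-m_\chi)^2\geq\kappa\nu^2/(16k^4)$. Separating the event $|\nu|\leq k^{-1/3}$ and using Markov's inequality,
\begin{equation}
\Pr(\hat\chi\neq\chi)\leq c\,k^{-1/3}. \label{eq:dec}
\end{equation}
This holds for all choices of the sets and of the sign vectors, hence also when they are independent and uniform.

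\textit{Step 3: simulating a group from LPN samples.} First, replace the interior coordinates of each row of one group by independent $\NN(0,\kappa-1)$ variables. Condition on the ends and use the convexity of the Kullback--Leibler divergence. The divergence from the true law of the group to the modified one is at most
\[
m\,\frac{kv}{2(\kappa-1)}\leq\frac4k ,
\]
so the two laws are $o(1)$ apart in total variation.

It remains to simulate the ends. Let $f_\chi$ be the density of $(y_0,\bar y)$, and let $f=(f_++f_-)/2$. Then
\[
f_\chi=(1+\chi\psi)f,\qquad\psi=\tanh\frac{(v/k)\,y_0\,\bar y}{vv'-(v/k)^2},\qquad|\psi|\leq\frac2k\,\frac{|y_0|}{\sqrt v}\,\frac{|\bar y|}{\sqrt{v'}} .
\]
Under $f$, both $y_0/\sqrt v$ and $\bar y/\sqrt{v'}$ are standard normal. Thus $\EE|\psi|\leq2/k$, and $|\psi|>3/4$ has probability at most $4e^{-ck}$.

Given an LPN sample $(A,b)$, assign $A$ to the row and draw $(y_0,\bar y)$ from $f$. Flip the sign of $\bar y$ with probability $(1-\frac43b\psi)/2$, clipped to $[0,1]$. A flip preserves $f$ and changes the sign of $\psi$. On the set $\{|\psi|\leq3/4\}$, the result therefore has density $(1+\frac43b\psi)f$. Since $\EE[b\,|\,A,\bs]=\frac34\chi$, averaging over the label noise gives exactly $f_\chi$ on this set. The total variation error over the $m$ rows is at most $4me^{-ck}=o(1)$.

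For one designated row, we use no label and simply draw the ends from $f$. This adds an error of at most $\EE|\psi|=o(1)$.

\textit{Step 4: solving LPN.} Given a uniform set $A$, we predict $\chi_A(\bs)$ as follows. Choose a row uniformly, assign $A$ to it, and make it the designated row. Simulate its group as in Step 3, using fresh LPN samples. Generate all the other groups exactly, with uniform sets and sign vectors of our own. Simulate $(\by_b,\by_n)$ from $\by$, as noted after \eqref{eq:y}. Run the estimator, and output $\hat\chi$ for the designated row.

By Step 3 and \eqref{eq:dec}, the prediction is wrong with probability $o(1)$. By Markov's inequality, for at least $3/4$ of the vectors $\bs$, it is wrong with conditional probability at most $1/10$. For such $\bs$, the product of the predictions for $A$ and for the symmetric difference $A\triangle\{j\}$ equals $s_j$ with probability at least $4/5$. A majority vote over $k$ independent repetitions, for each $j$, recovers $\bs$ with probability $1-o(1)$. The whole procedure runs in time polynomial in $k$, and succeeds with probability above $1/2$ for all large $k$. This contradicts the LPN assumption.
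\end{proof}

\begin{thebibliography}{99}

\bibitem{yuan} L.~Yuan, J.~Sun, L.~Quan, and H.-Y.~Shum, ``Image deblurring with blurred/noisy image pairs,'' \textit{ACM Trans. Graphics}, vol.~26, 2007.

\bibitem{venkat} S.~Venkatakrishnan, C.~Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \textit{IEEE GlobalSIP}, 2013.

\bibitem{sreehari} S.~Sreehari \textit{et al.}, ``Plug-and-play priors for bright field electron tomography and sparse interpolation,'' \textit{IEEE Trans. Computational Imaging}, vol.~2, 2016.

\bibitem{teodoro} A.~Teodoro, J.~Bioucas-Dias, and M.~Figueiredo, ``Scene-adapted plug-and-play algorithm with guaranteed convergence: Applications to data fusion in imaging,'' arXiv:1801.00605, 2018.

\bibitem{xu} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~Kamilov, ``Provable convergence of plug-and-play priors with MMSE denoisers,'' \textit{IEEE Signal Processing Letters}, vol.~27, 2020.

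\bibitem{hurault} S.~Hurault, ``Convergent plug-and-play image restoration with annealed noise levels,'' arXiv:2609.32393, 2026.

\bibitem{wolf} T.~Wolf, J.~Fadili, J.~Guo, and R.~Y.~He, ``Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers,'' arXiv:2607.29525, 2026.

\bibitem{yu} G.~Yu, G.~Sapiro, and S.~Mallat, ``Solving inverse problems with piecewise linear estimators: From Gaussian mixture models to structured sparsity,'' \textit{IEEE Trans. Image Processing}, vol.~21, 2012.

\bibitem{buser} E.~Buser, J.~Chung, H.~D\'iaz, and A.~Saibaba, ``A majorization-minimization with Monte Carlo approach for hyperparameter estimation,'' arXiv:2605.13620, 2026.

\bibitem{zwiernik} P.~Zwiernik, C.~Uhler, and D.~Richards, ``Maximum likelihood estimation for linear Gaussian covariance models,'' \textit{J. Royal Statistical Society B}, vol.~79, 2017.

\bibitem{loh} P.-L.~Loh and M.~Wainwright, ``High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity,'' \textit{Annals of Statistics}, vol.~40, 2012.

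\bibitem{soderstrom} T.~S\"oderstr\"om and P.~Stoica, \textit{Instrumental Variable Methods for System Identification}. Springer, 1983.

\bibitem{juditsky} A.~Juditsky and A.~Nemirovski, ``Signal recovery by stochastic optimization,'' \textit{Automation and Remote Control}, vol.~80, 2019.

\bibitem{nor} A.~Nemirovski, S.~Onn, and U.~Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \textit{Mathematics of Operations Research}, vol.~35, 2010.

\bibitem{kearns} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie, ``On the learnability of discrete distributions,'' in \textit{ACM STOC}, 1994.

\bibitem{mossel} E.~Mossel and S.~Roch, ``Learning nonsingular phylogenies and hidden Markov models,'' \textit{Annals of Applied Probability}, vol.~16, 2006.

\bibitem{moitra} A.~Moitra, E.~Mossel, and C.~Sandon, ``Learning to sample from censored Markov random fields,'' arXiv:2101.06178, 2021.

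\bibitem{alaoui} A.~El~Alaoui and A.~Montanari, ``On the computational tractability of statistical estimation on amenable graphs,'' \textit{Probability Theory and Related Fields}, vol.~181, 2021.

\bibitem{bourin} J.-C.~Bourin, ``Some inequalities for norms on matrices and operators,'' \textit{Linear Algebra and its Applications}, vol.~292, 1999.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \textit{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{bkw} A.~Blum, A.~Kalai, and H.~Wasserman, ``Noise-tolerant learning, the parity problem, and the statistical query model,'' \textit{J. ACM}, vol.~50, 2003.

\bibitem{laurent} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \textit{Annals of Statistics}, vol.~28, 2000.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \textit{Concentration Inequalities}. Oxford University Press, 2013.

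\bibitem{bellec} P.~Bellec, ``Optimal bounds for aggregation of affine estimators,'' \textit{Annals of Statistics}, vol.~46, 2018.

\end{thebibliography}

\end{document}
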